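# A short analysis of recursive Frank-Wolfe algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank-Wolfe (FW) methods can be accelerated by making most of their steps in small subpolytopes of the feasible set. Kolmogorov proposed a recursive procedure of this kind, driven by measured runtimes, and bounded the number and the total time of its steps. We give a short self-contained proof of these bounds. It charges the runtime of each good step to the interval of objective values that the step crosses, and uses one line search estimate for all subroutines. The original statement needs corrections in one constant, in two boundary conventions, and in one bound on drop steps. We show by examples that it is false without them.

## 1 Introduction

Let $f$ be a smooth convex function on a polytope $P\subset\mathbb R^n$. The Frank-Wolfe method [3] solves

$$\min_{x\in P} f(x) \tag{1}$$

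by repeatedly minimizing linear functions over $P$. Several of its variants converge linearly [11]. Among them are *Decomposition-invariant Conditional Gradient* (DiCG) [7, 6, 1] and *Blended Conditional Gradient* (BCG) [2].

Freund et al. [4] exploited the fact that a step inside the current face can be much cheaper than a step in $P$. Kolmogorov [9] turned this idea into a recursive procedure that runs DiCG, BCG or a cached version of DiCG in nested subpolytopes. The main result about this procedure is [9, Theorem 7]. In-face and corrective steps have since been studied in [10, 12, 8, 5], but we know of no other proof of that theorem.

The proof in [9] starts from separate analyses of DiCG and BCG. It then compares steps with their ancestors in the recursion tree, and solves three recurrences for the suboptimality gap. We simplify it as follows.

- One estimate on a directional derivative covers the line searches of all subroutines.
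- The run is treated as a plain sequence of steps, and one induction bounds the runtime of every step.
- No recurrences are solved. Good steps cross disjoint intervals of objective values, so their costs add up to at most an integral. The step counts follow by dividing by the smallest cost.

The same argument also bounds the time of all good steps without the burn-in period of [9] (Remark 2).

We keep two ideas from [9]: tracking the ratio $\Phi^2/T$ that the algorithm tests, and pairing an outer step with the next inner step. Bounding a sum of relative decreases by a logarithm is standard, and appears in [9, Appendix C.4]. The line search estimate and the counting of drop steps are versions of standard arguments [7, 11, 1, 2]. No result of these papers is used without proof.

Section 2 introduces the subroutines. Section 3 states the theorem and lists the corrections to its printed form, and Section 4 concludes. The proof is in Appendices A and B, and the counterexamples are in Appendix C.

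## 2 Background and preliminaries

The subroutines work in a polytope $Q\subseteq P$, whose vertices are called *atoms*. A *state* $\alpha$ determines a point $x\in Q$ and a set of atoms $\mathrm{supp}(\alpha)$.

- For DiCG, $\mathrm{supp}(\alpha)$ is the vertex set of the minimal face $Q_x$ containing $x$. The *size* of $\alpha$ is $\dim(x)=\dim Q_x$.
- For BCG, $\alpha$ is a representation of $x$ as a convex combination of atoms, and $\mathrm{supp}(\alpha)$ consists of the atoms with positive weight. The *size* of $\alpha$ is $|\mathrm{supp}(\alpha)|-1$.

We write $g=\nabla f(x)$ and $h(\alpha)=f(x)-\min_P f$. With $s$ ranging over $Q$ and $u,v$ over $\mathrm{supp}(\alpha)$, let

$$w(\alpha)=\max\langle g,v-s\rangle,\qquad w^+(\alpha)=\max\langle g,x-s\rangle,\qquad w^-(\alpha)=\max\langle g,v-u\rangle .$$

Splitting $v-s=(v-x)+(x-s)$ shows that $w\le w^-+w^+$. We make the two assumptions of [9], with constants $\mu,L>0$.

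**(Geometric Strong Convexity)** Every state in $Q=P$ satisfies $2\mu\,h(\alpha)\le w(\alpha)^2$.

**($L$-smoothness)** $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y\in P$.

Put $C=LD^2$, where $D$ is the diameter of $P$. Each subroutine has the form $\mathtt{CGstep}(\alpha,\Phi)\mapsto(\alpha',\Phi',T)$, where $T>0$ is a measured time. None of them increases $f$.

### 2.1 Decomposition-invariant Conditional Gradient (DiCG) [7, 6, 1]

A step finds atoms $s,v$ attaining $w(\alpha)$ and sets $\Phi'=w(\alpha)$. The pairwise version (PFW) takes the direction $d=s-v$. The away version (AFW) takes whichever $d\in\{s-x,\,x-v\}$ has the larger value of $\langle g,-d\rangle$. Let $\eta$ be maximal with $x+\eta d\in Q$. The new point $y=x+\gamma d$ minimizes $f$ over $\gamma\in[0,\eta]$.

This is a *drop* step if $\dim(y)<\dim(x)$. It is *good* if it is not a drop step and either $\gamma<\eta$ or $y=s$.

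CacheDiCG [9] also keeps a set $\mathcal W$ of at most $M$ atoms, initially empty. After a DiCG step it inserts $s$ into $\mathcal W$ and runs a *cache phase*, which moves $y$ within $\mathrm{conv}(\{y\}\cup\mathcal W)$ without increasing $f$. For $\mathcal W=\{s\}$ this phase is an exact line search on $[y,s]$. The type of the step and the values $\Phi',T$ are those of the DiCG step. Plain DiCG corresponds to $M=0$.

As in [9], $\Delta$ bounds the increase of $\dim(x)$ in one DiCG step and, if $M>0$, in any move towards an atom. The outcome of a cache phase can be reached by $M$ such moves, so the phase adds at most $M\Delta$ to the dimension.

### 2.2 Blended Conditional Gradient (BCG) [2]

The version in [9] has parameters $\nu>0$ and $k\ge1$. Each of its steps is of one of three kinds.

- A *simplex descent step* requires $w^-(\alpha)\ge\Phi/2$. It adds no atoms to the support, and it either removes an atom or decreases $f$ by at least $w^-(\alpha)^2/(2\nu)$.
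- A *FW step* uses an atom $s$ with $\langle g,x-s\rangle\ge\Phi/(2k)$. It performs the line search above with $d=s-x$, and adds at most one atom to the support.
- A *halve step* requires $w^-(\alpha),w^+(\alpha)<\Phi/2$, and hence $\Phi>w(\alpha)$. It keeps $\alpha$ and sets $\Phi'=\min\{w(\alpha),\Phi/2\}$.

Steps of the first two kinds set $\Phi'=\Phi$. They are *drop* steps if the size decreases, and *good* otherwise.

### 2.3 Progress of one step

Define

$$(\rho,K)=\begin{cases}\left(\frac1{2C},\,1\right)&\text{for PFW,}\\[2pt] \left(\frac1{8C},\,1\right)&\text{for AFW,}\\[2pt] \left(\min\left\{\frac1{8\nu},\frac1{8Ck^2}\right\},\,2k\right)&\text{for BCG.}\end{cases} \tag{2}$$

**Proposition 1.** *Consider a step with $\Phi'>0$. (a) If it is good then*

$$h(\alpha)-h(\alpha')\ \ge\ \min\{\rho\,(\Phi')^2,\ \Phi'/(2K)\}. \tag{3}$$

*(b) If it is an AFW step then it is good or drop.*

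The proof is in Appendix A. The DiCG constants are those of [9]. The BCG constants differ from those in [9, Theorem 2(b)], whose proof omits the factors $\frac12$ in the thresholds. This costs nothing below, since our theorem holds for every pair $\rho,K$ satisfying (3).

## 3 FW algorithms with self-reducible oracles

The procedure $\mathtt{Reduce}_Q(\alpha,s)$ returns a polytope $Q'$ with $\mathrm{supp}(\alpha)\cup\{s\}\subseteq Q'\subseteq Q$. In [9], $Q'$ has its own coordinates and is embedded by an injective linear map; we identify it with its image. States pass between levels unchanged, except that cached atoms may be discarded. The top-level call has depth $0$, $Q=P$, $\alpha=\alpha^{(0)}$ and $T_{\rm par}=\infty$.

**Algorithm 1** [9]: $\mathtt{CG}(depth,Q,\alpha,\Phi_{\rm par},T_{\rm par})$

```
1  for t = 0, 1, ... do
2      (outer step) find an atom s minimizing <g,s> over Q;
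           set Φ ← w(α) and T ← min{time spent in this line, T_par}
3      if depth > 0, t > 0 and Φ²/T < Φ_par²/T_par then return α
4      Q' ← Reduce_Q(α, s);  if Q' = Q then break
5      α ← CG(depth + 1, Q', α, Φ, T)
6  for t = 0, 1, ... do
7      (inner step) (α', Φ, T) ← CGstep(α, Φ)
8      if depth > 0, t > 0 and Φ²/T < Φ_par²/T_par then return α
9      α ← α'
```

Following [9], we take nested reductions to terminate, and assume that line 6 is never reached at depth $0$.

A step *fails* if it triggers a return. Failed steps do not change the state, and **from now on "step" means a non-failed step**. For a step $S$, let $\Phi_S$ and $T_S$ be the values that it computes; $T_S$ is its *effective runtime*. Let $T_{\max},T_{\min}$ be the largest and smallest effective runtimes. Let $\tau\ge1$ be the least number such that $T_I\le\tau T_O$ whenever an inner step $I$ directly follows an outer step $O$.

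Denote by $I(S)$ the first inner step at or after $S$. We call $S$ *good* if $I(S)$ is good. It is *small* if $\Phi_S<1/(2K\rho)$ and *large* otherwise. A drop step of CacheDiCG is a *refill* if its cache phase regains all of the lost dimension.

The letter $N$ denotes the number of steps of the indicated kind. The total effective runtime of small good steps is $T^{\rm small}_{\rm good}$, where we leave out $S$ if $I(S)$ ends the run.

**Theorem 2.** *Run Algorithm 1 until $h(\alpha)\le\varepsilon$, where $0<\varepsilon<h_0=h(\alpha^{(0)})$. Let $\rho,K>0$ be any constants for which its good inner steps satisfy (3), for example those in (2).*

*(a) For good inner steps,*

$$N^{\rm small}_{\rm good}\le\left\lceil\frac{T_{\max}}{T_{\min}}\cdot\frac{\tau}{2\rho\mu}\ln\frac{h_0}\varepsilon\right\rceil,\qquad N^{\rm large}_{\rm good}\le K\sqrt{\frac{T_{\max}}{T_{\min}}\cdot\frac{8\tau h_0}{\mu}},\qquad T^{\rm small}_{\rm good}\le T_{\max}\cdot\frac{\tau}{2\rho\mu}\ln\frac{h_0}\varepsilon .$$

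*(b) For good outer steps at any one depth, the same bounds hold with $\tau$ replaced by $1$.*

*(c) There are at most as many outer steps at any one depth as there are inner steps in total.*

*(d) For (Cache-)DiCG with AFW, every inner step is good or drop. If $\mathtt{Reduce}$ returns faces, then inner steps satisfy*

$$N_{\rm drop}\le(M+1)\Delta N_{\rm good}+\dim(x^{(0)})+M\Delta N_{\rm refill}.$$

*(e) For BCG, inner steps satisfy $N_{\rm drop}\le N_{\rm good}+|\mathrm{supp}(\alpha^{(0)})|-1$ and $N_{\rm halve}\le N_{\rm good}+N_{\rm drop}$.*

For the constants (2), both bounds on $N_{\rm drop}$ also hold with $N^{\rm small}_{\rm good}$ in place of $N_{\rm good}$ (Remark 1).

This is [9, Theorem 7] with the following corrections. The printed statement is false without each of them.

1. The printed bound on $N^{\rm large}_{\rm good}$ lacks the factor $8$. Example 1 violates it, and Example 2 shows that $8$ is optimal in Theorem 2.
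2. The printed statement neither omits the final step from $T^{\rm small}_{\rm good}$ nor requires $\tau\ge1$. Its proof uses both conventions, and Example 1 shows that both are needed.
3. The printed part (d) has no condition on $\mathtt{Reduce}$ and no refill term. Its proof assumes that changing the level preserves $\dim(x)$ and that refills do not occur. Example 3 shows that the bound can fail if either premise does. The reductions implemented in [9] all return faces, and the refill term vanishes for plain DiCG.

## 4 Conclusions and discussion

The bounds on good steps come from one inequality: up to a constant, the effective runtime of a step is at most $\Phi^2/h$. For a small good step this is in turn bounded by a multiple of the relative decrease of the gap, whatever the depth of the recursion.

We do not know how to bound the number of refills in CacheDiCG. They can be avoided by skipping the cache phase after a drop step, which does not affect the proof of Theorem 2.

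## A Analysis of one step: proof of Proposition 1

**(a)** A good simplex descent step gains at least $\Phi^2/(8\nu)$, which suffices. Every other good step is a line search. Put $\varphi(\lambda)=f(x+\lambda d)$ and $a=\langle g,-d\rangle$. The slope $a$ is at least $\Phi'$ for PFW, $\Phi'/2$ for AFW, and $\Phi'/(2k)$ for BCG. Thus $a^2/(2C)\ge\rho(\Phi')^2$ in all cases.

Adding the two smoothness inequalities between $x$ and $x+\lambda d$ gives

$$\varphi'(\lambda)\ \le\ L\lambda\|d\|^2-a\ \le\ C\lambda-a\qquad(0\le\lambda\le\eta). \tag{4}$$

So $\varphi$ strictly decreases up to $m=\min\{\eta,a/C\}$. Hence $\gamma\ge m$, and the step gains at least $am-Cm^2/2\ge am/2$.

If $m=a/C$, this is $a^2/(2C)$ and we are done. Otherwise $m=\gamma=\eta$. A good DiCG step then has $y=s$ and $\dim(x)\le\dim(s)=0$, so $v=x$ and $a=\Phi'$. For both DiCG and BCG we therefore have $d=s-x$, $\eta=1$ and $a\ge\Phi'/K$. The gain is at least $a/2\ge\Phi'/(2K)$.

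**(b)** We only need to consider $\gamma=\eta$. If $d=s-x$, then $y=s$ because $s$ is a vertex. If $d=x-v$, then $y$ lies on the relative boundary of $Q_x$, so the dimension drops. ∎

## B Analysis of the recursion: proof of Theorem 2

We may assume that the run is finite and ends with an inner step; otherwise apply the argument to each initial segment of this form. Let $h_S>\varepsilon$ be the gap at the start of step $S$. It does not increase along the run.

**(c)** Line 4 preserves $w(\alpha)$, since it retains the minimizer $s$ and leaves the support unchanged. (For DiCG, the face $Q_x$ lies in $Q'$ and so remains the minimal face of $x$.) Also, BCG cannot halve when $\Phi=w(\alpha)$.

Thus an outer step $O$ is directly followed by a step with $t=0$ that has the same starting state and the same value of $\Phi$. That step is either inner, or outer and one level deeper. Consequently

$$\Phi_{I(O)}=\Phi_O,\qquad h_{I(O)}=h_O,$$

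and $I(\cdot)$ is injective on the outer steps at any one depth.

**(a, b)** Put $c_S=T_{\max}/(2\mu)$ for outer steps and $c_S=\tau T_{\max}/(2\mu)$ for inner steps. We claim that every step satisfies

$$T_S\ \le\ c_S\,\Phi_S^2/h_S. \tag{5}$$

At depth $0$ this follows from Geometric Strong Convexity. Any other step $S$ has an earlier outer step $O$ with

$$c_S\Phi_S^2/T_S\ \ge\ c_O\Phi_O^2/T_O .$$

For $t>0$, take the step that made the current call, and use the test that $S$ has passed. For $t=0$, take the preceding step: it has the same $\Phi$, and $T_S/c_S\le T_O/c_O$ by line 2 or by the definition of $\tau$. By induction along the run, the right-hand side is at least $h_O\ge h_S$. This proves (5), and in particular $\Phi_S>0$.

Now let $S$ range over the good inner steps, or over the good outer steps at one depth. Write $c$ for their common value of $c_S$, and $\delta_S$ for the gain of $I(S)$. The steps $I(S)$ are distinct, so the intervals

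$$J_S=(h_S-\delta_S,\ h_S]$$

are disjoint subsets of $(0,h_0]$. Unless $I(S)$ ends the run, $J_S$ lies in $(\varepsilon,h_0]$. By (3), $\delta_S\ge\rho\Phi_S^2$ if $S$ is small, and $\delta_S\ge\Phi_S/(2K)$ if $S$ is large. Substituting in (5) gives

$$\begin{aligned}
T_S&\le\frac c\rho\cdot\frac{\delta_S}{h_S}<\frac c\rho\int_{J_S}\frac{dz}z&&\text{for small }S,\\
\sqrt{T_S}&\le2K\sqrt c\cdot\frac{\delta_S}{\sqrt{h_S}}\le2K\sqrt c\int_{J_S}\frac{dz}{\sqrt z}&&\text{for large }S.
\end{aligned}$$

Summing over the disjoint intervals, we obtain

$$T^{\rm small}_{\rm good}<\frac c\rho\ln\frac{h_0}\varepsilon,\qquad\qquad\sum_{S\text{ large}}\sqrt{T_S}\le4K\sqrt{c\,h_0}.$$

The left-hand sides are at least $(N^{\rm small}_{\rm good}-1)\,T_{\min}$ and $N^{\rm large}_{\rm good}\sqrt{T_{\min}}$, respectively. All bounds in (a) and (b) follow.

**(d, e)** The first claim of (d) is Proposition 1(b).

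The size of the state is nonnegative and is unaffected by a change of level. In (d) this holds because every $Q$ is a face of $P$. A good step adds at most $(M+1)\Delta$ to the size in (d), and at most $1$ in (e). A halve step leaves it unchanged. A drop step subtracts at least $1$, except that a refill may add back up to $M\Delta$. Summing these changes gives both bounds on $N_{\rm drop}$.

Finally, a halve step needs $\Phi>w(\alpha)$, whereas outer steps and halve steps leave $\Phi\le w(\alpha)$. So every halve step directly follows a good or drop inner step. ∎

The next two remarks strengthen the theorem and are not used in its proof.

**Remark 1.** For the constants (2), a large good step of AFW or BCG does not increase the size. Hence only small good steps need to be counted in the bounds on $N_{\rm drop}$.

This is clear for simplex descent steps. A large line search has $a\ge C$, while $L\lambda\|d\|^2<C$ for $\lambda<\eta$. By (4) it has $\gamma=\eta$, so if it is good it ends at the vertex $s$, of size $0$.

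It remains to consider the cache phase. The first inner step has $\mathcal W=\{s\}$, where $s$ minimizes $\langle g,\cdot\rangle$ over $P$. By smoothness and convexity it ends with $h\le f(s)-\min_Pf\le C/2$. A large good step gains at least $2C$, so only the first inner step can be one. In that case its cache phase stays at $s$.

**Remark 2.** At depth $0$, convexity gives $h\le w$. Starting from this inequality, the induction for (5) yields $T_S\le\tau T_{\max}\Phi_S^2/h_S^2$. Multiply by $T_S\le\tau T_{\max}$ and take square roots. For a large good step the result is $T_S\le2K\tau T_{\max}\,\delta_S/h_S$. Thus all good inner steps before the final step, small or large, have total effective runtime at most

$$\frac{\tau T_{\max}}{\theta}\ln\frac{h_0}\varepsilon,\qquad\theta=\min\Big\{2\rho\mu,\ \frac1{2K}\Big\}.$$

## C Necessity of the corrections

All measured times equal $1$ unless stated otherwise, and $\mathtt{Reduce}$ makes no further reduction at depth $1$.

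**Example 1.** Run BCG on $P=[0,1]^2$ with $f(x)=x_1$. Every non-optimal state has $w=1$, so we can take $\mu=\frac12$. Start at $(0.99,0)$ with $\varepsilon=0.01$. Let the min-oracle return $(0,0)$, and let $\mathtt{Reduce}$ return the bottom edge. Let simplex descent lower $x_1$ by $\frac1{20}$, or to $0$ if less remains. This is admissible with $\nu=10$.

The run has 19 good inner steps with $\Phi=1$, followed by a drop step. Inequality (3) holds with $\rho=\frac1{20}$ and $K=k$. These are also the constants of [9, Theorem 2(b)], since the curvature bound of a linear function can be arbitrarily small.

- For $K=11$ all 19 steps are large, but the printed bound is $11\sqrt{1.98}<16$.
- For $K=1$ they are small. As $\varepsilon\to h_0$ the printed bound on $T^{\rm small}_{\rm good}$ tends to $0$, so it cannot include the final step.
- Keep $K=1$ and $\varepsilon=0.01$, and let the first inner step take time $\xi\to0$. Without the convention $\tau\ge1$ we would have $\tau=\xi$. The bound would then tend to $0$, although $T^{\rm small}_{\rm good}\ge18$.

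**Example 2.** In the same setting take $f(x)=x_1^2$, so that $w=2x_1$ and $\mu=2$. Let $K\ge1$, and let simplex descent gain exactly $\min\{x_1^2,x_1/K\}$, which is admissible with $\nu=2K$. Let line 7 take slightly longer than $1$ whenever $t=1$, so that it fails. Then every inner step has $\Phi=2x_1$ and satisfies (3) with $\rho=\frac14$.

Start at $(\frac12,0)$ and fix $\varepsilon<\frac14$. As $K\to\infty$, every inner step is large and good, and lowers $x_1$ by $(1+o(1))/(2K)$. Hence $N^{\rm large}_{\rm good}=(1-2\sqrt\varepsilon+o(1))K$. The bound in Theorem 2(a) equals $K$, so the factor $8$ cannot be lowered.

**Example 3.** Let $P\subset\mathbb R^3$ be the pyramid with apex $(0,0,1)$ over the pentagon in the plane $x_3=0$ with consecutive vertices

$$p_1=(-1,0),\quad p_2=(-1,-1),\quad p_3=(1,-7),\quad p_4=(5,0),\quad p_5=(0,20).$$

Here $\Delta=2$. Take $f(x)=x_1^2+x_2$ and use AFW. The vertex $p_3$ is the unique minimizer over $P$ of $\langle\nabla f(p_3),\cdot\rangle$, and hence of $f$. So $w$ is bounded away from $0$ at the other points near $p_3$, and elsewhere by $w\ge h$. Geometric Strong Convexity follows.

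*A reduction that is not a face.* Start DiCG at $p_1$ with $\varepsilon=1$, and reduce to $\mathrm{conv}\{p_1,p_3,p_4,p_5\}$. A good step towards $p_4$ reaches $(0,0)$. A drop step away from $p_5$ then reaches $(0,-3.5)\in[p_1,p_3]$. Choose the times so that only the third execution of line 7 fails, and next reduce to the pentagon. Two more drop steps lead to $(0,-4)\in[p_2,p_3]$ and then to $p_3$. Thus $N_{\rm drop}=3$, while $\Delta N_{\rm good}+\dim(x^{(0)})=2$.

*A refill.* Start CacheDiCG at $(-0.9,2)\in[p_1,p_5]$ with $\varepsilon=2$. Reduce to the pentagon, which is a face, and choose the times so that nothing fails. The first step has $s=p_4$ and $v=p_5$, with away slope $16.38$ and FW slope $12.62$. It drops to $p_1$, and its cache phase moves to $(0,0)$. The second step drops to $(0,-4)$, where $h=2$, so it ends the run. Thus $N_{\rm drop}=2$, while $N_{\rm good}=0$ and $\dim(x^{(0)})=1$.

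## References

[1] M. A. Bashiri and X. Zhang. Decomposition-invariant conditional gradient for general polytopes with line search. In *NIPS*, 2017.

[2] G. Braun, S. Pokutta, D. Tu, and S. Wright. Blended conditional gradients: the unconditioning of conditional gradients. In *ICML*, 2019.

[3] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

[4] R. M. Freund, P. Grigas, and R. Mazumder. An extended Frank-Wolfe method with "in-face" directions, and its application to low-rank matrix completion. *SIAM J. Optimization*, 27(1):319–346, 2017.

[5] D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.

[6] D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In *NIPS*, 2016.

[7] J. Guélat and P. Marcotte. Some comments on Wolfe's 'away step'. *Mathematical Programming*, 35:110–119, 1986.

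[8] J. Halbey, S. Rakotomandimby, M. Besançon, S. Designolle, and S. Pokutta. Efficient quadratic corrections for Frank-Wolfe algorithms. arXiv:2506.02635, 2025.

[9] V. Kolmogorov. Practical Frank-Wolfe algorithms. arXiv:2010.09567, 2020. Another version is titled *Recursive Frank-Wolfe algorithms*; we refer to the version with the first title.

[10] V. Kolmogorov. Solving relaxations of MAP-MRF problems: Combinatorial in-face Frank-Wolfe directions. In *CVPR*, pages 11980–11989, 2023.

[11] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *NIPS*, 2015.

[12] E. Wirth, J. Peña, and S. Pokutta. Fast convergence of Frank-Wolfe algorithms on polytopes. arXiv:2406.18789, 2024.
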